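# Strategic resolution of degeneracy in multilevel programming: A complexity dichotomy and an undecidable linear case

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multilevel program is not well defined until it states how each level chooses among its optimal solutions. Florensa et al. proposed a strategic resolution for trilevel programs, in which the leader decides how the last level breaks its ties. We extend it to any fixed number of levels and to several such *sponsors*. They announce, in turn, deterministic tie-breaking rules that depend on earlier decisions, and they resolve their own ties lexicographically. We classify all the resulting models for binary linear programs. Deciding whether the leader can reach a given value lies in the polynomial hierarchy if no three sponsors overlap, in a sense given by three inequalities, and is NEXP-hard otherwise. The second case first occurs with six levels. With $m\ge3$ sponsors, including the leader, whose commitments all cross a common level, the problem is complete for level $m-2$ of the exponential hierarchy. With continuous variables, an eight-level model makes bounded linear programs undecidable. Finally, trilevel capacity planning is NEXP-complete when two competitors expand simultaneously, the leader resolves the ties of the market, and she is evaluated at her worst pure equilibrium.

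*Keywords:* Multilevel programming, degeneracy, computational complexity, closed-loop Stackelberg games, capacity expansion.

## 1. Introduction

Hierarchical planning models must specify what a decision-maker does when several responses are equally good for him. This choice is known to change the optimal solution. It is rarely expected to change what can be computed, because the usual conventions can be absorbed into the objectives or into a few additional levels. In this article we show that this expectation fails for strategic resolution, and we determine exactly where it fails within a general family of models. The rest of this section reviews three related bodies of work and states our contribution to each.

### 1.1. Degeneracy in competitive capacity planning

Florensa et al. [5] study a leader and a competitor that expand their plants before a market minimizes its cost of supply. They observe that optimism has three different meanings in this setting. In the *Sequentially* and *Hierarchically Optimistic* models, the market resolves each tie in favor of a fixed player. In the *Strategically Optimistic* model, the leader uses the ties of the market to reward one plan of the competitor and punish the others. The authors propose mixed optimistic-pessimistic resolution, Nash competition and more general algorithms as extensions.

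We show that combining the first two extensions has a high cost. With two simultaneous competitors, a strategically resolved market and pessimistic selection among pure equilibria, their model is NEXP-complete (Theorem 4). Related ideas are the endogenous sharing rules of Simon and Zame [17] and the hardness results of Coniglio et al. [4] for a pessimistic leader with Nash followers.

### 1.2. Complexity of multilevel programs

Jeroslow [10] showed that multilevel programs climb the polynomial hierarchy (PH) as levels are added. Sugishita and Carvalho [18, 19] recently proved that $k$-level linear programming is $\Sigma^p_{k-1}$-complete under the usual optimistic convention, and classified the associated feasibility and attainment problems. These results fix one convention. We let the convention vary.

For binary programs we prove a dichotomy between PH and NEXP-hardness that covers every model of Def. 1 (Theorem 1). We also identify the exact complexity when all sponsors, the leader among them, cross a common level (Theorem 2). For linear programs with variables in $[0,1]$, we exhibit a model under which the optimal value cannot be computed (Theorem 3).

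### 1.3. Commitment to strategies

An announced tie-breaking rule is a closed-loop strategy. Problems with one announcing player are solved by the reward-and-punishment constructions of Germeier [6] and the inducible regions of Luh et al. [12]. Letchford and Conitzer [11] study their complexity on game trees, and Başar [3] considers several levels of announcements. In the model of Hall-Andersen and Schwartzbach [8], a commitment may also depend on later commitments, which ours does not allow. It is known from Strategy Logic that nested quantification over strategies can be expensive [14].

To our knowledge, the complexity of closed-loop Stackelberg hierarchies of fixed depth had not been determined. For binary variables, we show that it lies in PH up to three players and is $\Sigma^{\mathrm{EXP}}_{n-3}$-complete for $n\ge4$ players (Corollary 2).

Section 2 defines the models and states the dichotomy. Sections 3 and 4 prove its two sides. Section 5 treats continuous variables, Section 6 returns to capacity planning, and Section 7 concludes.

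## 2. Problem and model description

Level $i=1,\dots,k$ observes the *history* $h=(x_1,\dots,x_{i-1})$ and chooses $x_i\in X_i(h)$ to maximize an affine objective $f_i(x_1,\dots,x_k)$. The set $X_i(h)$ is given by linear inequalities in $x_1,\dots,x_i$ and is assumed nonempty for every history. Data are rational, and variables are binary until Section 5. We also consider *explicit* instances, which list the tree of histories and the objective values at its leaves.

**Definition 1.** A *resolution model* specifies:

- a set of *clients* among the levels $2,\dots,k$;
- for each client $j$, a *sponsor* $s(j)<j$ that is not a client;
- for each level $i$ that is not a client, a *local rule*, which is a list of $f_1,\dots,f_{i-1}$ in some order, each with a sign.

A *rule* for client $j$ assigns a priority order $\succ$ on $X_j(h)$ to every history $h$ of level $j$. A *move* of level $i$ consists of $x_i$ and, if he is a sponsor, a rule for each of his clients. Rules are public and binding. They depend on decisions, but not on other rules.

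The program is solved backwards, given the history and the rules announced so far. A client takes the decision of highest priority among those that maximize his objective. Any other level $i$ chooses a move that maximizes $f_i$ and then, lexicographically, the entries of his list. His remaining ties change none of $f_1,\dots,f_i$, so they do not affect any upper level. The *threshold problem* asks whether the optimal value of the leader is at least a given number.

**Example 1.** Let $k=3$ and give level 2 the list $(+f_1)$. The lists $(+f_2,+f_1)$ and $(+f_1,+f_2)$ for level 3 yield the Sequentially and Hierarchically Optimistic models of [5]. Setting $s(3)=1$ yields the Strategically Optimistic model. Negative signs give pessimistic resolutions. Several sponsors arise when different firms can each sway a different indifferent customer.

**Definition 2.** Let $L(i)$ be the last client of sponsor $i$. A *triple overlap* consists of sponsors $a<b<c$ such that

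$$L(a)\ge c+1,\qquad L(b)\ge c+2,\qquad L(c)\ge c+2. \tag{1}$$

**Theorem 1.** *Fix the number of levels and a resolution model.*

*(i) If the model has no triple overlap, the threshold problem for binary programs is in PH, and explicit instances are solvable in polynomial time.*

*(ii) If it has a triple overlap, the threshold problem is NEXP-hard for binary programs and NP-hard for explicit instances.*

In case (i), the threshold problem can be rewritten in polynomial time as an ordinary min-max binary program with a fixed number of levels. In case (ii), no such rewriting exists with any number of levels unless NEXP = PSPACE. A polynomial-time reduction to a single-level MILP is impossible unconditionally, since NP ≠ NEXP [16].

We write $\Sigma^{\mathrm{EXP}}_r$ for alternating exponential time with $r$ quantifier blocks, the first existential. Thus $\Sigma^{\mathrm{EXP}}_1=\mathrm{NEXP}$. Our lower bounds start from the following standard result [7, 15, 20].

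**Fact 1.** *Fix $r\ge1$. Let $\varphi$ be a formula in conjunctive normal form with $2^n$ clauses over blocks $Z_1,\dots,Z_r$ of $2^n$ variables. Put $\psi=\varphi$ for odd $r$ and $\psi=\neg\varphi$ for even $r$. Deciding*

$$\exists Z_1\,\forall Z_2\cdots Z_r\ \ \psi \tag{2}$$

*is $\Sigma^p_r$-complete if $\varphi$ is listed. It is $\Sigma^{\mathrm{EXP}}_r$-complete if $\varphi$ is given by a circuit that tells whether a literal occurs in a clause.*

## 3. Models without a triple overlap

A rule has exponential size. We prove Theorem 1(i) by replacing every quantification over rules with quantifications over a few decisions and thresholds.

### 3.1. Reaction sets

Suppose that the only client of a sponsor $c$ is $c+1$. His rule simply lets him pick his favorite among the optimal decisions of that level. We can therefore replace it by the local rule formed by $+f_c$ and the list of $c$. After doing so, $L(c)\ge c+2$ for every sponsor.

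Next, append $f_{i+1},\dots,f_k$ to the list of each non-client $i$, which does not change the value of the leader. An *outcome* is a vector of objective values, and each non-client now orders outcomes strictly. We represent this order by one linear function $F_i$ with weights of polynomial length. For a client we put $F_j=f_j$.

A sponsor $i$ is *active* at level $j$ if $i<j\le L(i)$. Suppose that $a<b<c$ are active at $j$. Since Eqn. (1) fails, $L(b)=c+1=j$. No fourth sponsor is active, because two different middle sponsors would then share a client. We call such a level *crowded*. Exactly $a$ and $b$ are active just above it, and exactly $a$ and $c$ just below it.

**Definition 3.** At an uncrowded level, the earlier active sponsor is *outer* and the later one is *inner*. A single active sponsor is outer. For a history $h$ and rules $\sigma$ of the outer sponsor, the *reaction set* $R(h,\sigma)$ is the set of outcomes obtained as the rules of the inner sponsor vary. It is a singleton if there is no inner sponsor.

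The next observation is the usual punishment argument [6, 9, 12].

**Proposition 1.** *Consider a level that maximizes $F$, and a player who can choose any outcome of a nonempty finite set $R_x$ after each decision $x$, independently. Let*

$$t=\max_x\ \min_{w\in R_x}F(w). \tag{3}$$

*If the priority order is fixed and $x^*$ is the first decision attaining $t$, he can make the level select $x$ with outcome $w\in R_x$ exactly when $F(w)>t$, or $F(w)=t$ and $x\succeq x^*$. If he also chooses the order, he can do so exactly when $F(w)\ge t$.*

*Proof.* He may as well choose $F$-minimal outcomes after all decisions other than $x$. If $x\ne x^*$, the strongest rival is then $x^*$, with value $t$. If $x=x^*$, then $F(w)\ge t$, and every rival has a value below $t$, or value $t$ and lower priority. If he chooses the order, he puts $x$ first. □

### 3.2. Elimination of the rules

A *test* on a set $R$ of outcomes requires that $R\subseteq G$ and that $R$ meet each of $A_1,\dots,A_n$. These sets are Boolean combinations of comparisons with parameters. The parameters are bits, numbers, outcomes or decisions. The form of every test below depends only on the resolution model. Let $E(h,T)$ be the statement that $R(h,\sigma)$ passes the test $T$ for some $\sigma$.

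A condition on a family $(R_x)$ is *separable* if it has the form

$$\exists\pi\ \forall x\ \exists\pi':\quad R_x\text{ passes a test with parameters }(\pi,x,\pi'). \tag{4}$$

A conjunction of tests is a test, and a disjunction is a test with one more existentially quantified bit. Hence separable conditions are closed under conjunction, disjunction and existential quantification. The condition that some $R_x$ passes a test is separable, since $x$ can be included in $\pi$. Rules in different subtrees are independent. Therefore, the quantifier "for some $\sigma$" can be moved inside the three quantifiers of Eqn. (4).

**Proposition 2.** *At every uncrowded level $j\le k$, the statement $E(h,T)$ is equivalent to a fixed formula that quantifies only over parameters and decisions, and whose atoms are comparisons, feasibility conditions and statements $E$ at lower uncrowded levels.*

*Proof.* We first write the test as a separable condition on the sets that follow each decision.

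**Step 1.** *Level $j$ is not a sponsor.* Put $F=F_j$ and $R=R(h,\sigma)$. Let $R_x$ be the set of outcomes that the inner sponsor can produce after $x$. Assume first that the priority order is fixed; for a non-client any order will do. Define

$$\Lambda(x;t,x')=\{w:\ F(w)<t,\ \text{or}\ F(w)=t\text{ and }x'\succ x\}.$$

We claim that

$$R\subseteq G\iff\exists t,x^*:\ R_{x^*}\subseteq G\cap\{F\ge t\},\quad R_x\subseteq G\cup\Lambda(x;t,x^*)\ \ \forall x\ne x^*, \tag{5}$$

$$R\text{ meets }A\iff\exists u,x^\circ:\ R_{x^\circ}\text{ meets }A\cap\{F\ge u\},\quad R_x\text{ meets }\Lambda(x;u,x^\circ)\ \ \forall x\ne x^\circ. \tag{6}$$

If the right side of Eqn. (5) holds, an outcome in $\Lambda(x;t,x^*)$ always loses to the outcome after $x^*$. The selected outcome is thus in $G$. For the converse, take $t$ and $x^*$ from Prop. 1. Eqn. (6) says that some outcome in $A$ can be made to beat all its rivals. Both conditions are separable.

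If $j$ is a client of the inner sponsor, the same argument applies with $\Lambda$ replaced by $\{F<t\}$ in Eqn. (5) and by $\{F\le u\}$ in Eqn. (6).

If $j$ is a client of the outer sponsor, the order is part of $\sigma$ and must be guessed. A test uses Eqn. (5) once and Eqn. (6) $n$ times, so it singles out at most $n+1$ decisions. Moving them to the front, in the same relative order, only enlarges the sets $\Lambda$ that occur. It suffices to guess their relative order, which takes a constant number of bits.

**Step 2.** *Level $j$ is a sponsor and level $j+1$ is uncrowded.* At most one sponsor is active at $j$. Let $R_x$ be the set of outcomes that $j$ can produce with his own rules after $x$. Then $R(h,\sigma)=\{v\}$ exactly when some $R_x$ contains $v$ and every $R_x$ is contained in $\{F_j\le F_j(v)\}$. After guessing $v$, the test is separable.

**Step 3.** *Level $j=c$ is a sponsor and level $c+1$ is crowded.* Let $a<b$ be the sponsors active at $c$. Fix the rules $\sigma$ of $a$ and a decision $x_c$. The only remaining influence of $b$ is a priority order on the decisions $x$ of level $c+1$. Let $R_x$ be the reaction set after $x$, in which $a$ is outer and $c$ is inner. Let $D$ be the set of best outcomes obtainable by $c$, as the order of $b$ varies. We show that tests on $D$ are separable in $(R_x)$.

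Put $F=F_{c+1}$, define $t$ by Eqn. (3), and let $X^*$ be the set of decisions attaining it. Compare outcomes by the strict order of $c$. Let $e_x$ be the best element of $R_x\cap\{F\ge t\}$, and let $e$ be the best element of $\bigcup_xR_x\cap\{F>t\}$. The best element of an empty set is $-\infty$.

By Prop. 1, an order whose first element of $X^*$ is $x^*$ yields the maximum of $e$ and of all $e_x$ with $x\succeq x^*$. Hence

$$D=\{v\}\cup\{e_x:\ e_x>v\},\qquad v=\max\Big(e,\ \min_{x\in X^*}e_x\Big). \tag{7}$$

Indeed, every order yields $v$ or some $e_x>v$. The outcome $v$ is obtained by putting a minimizer in Eqn. (7) first. An outcome $e_x>v$ is obtained by putting $x$ first and that minimizer second.

A guessed pair $(t,v)$ is the correct one exactly when the following separable conditions hold:

- Every $R_x$ meets $\{F\le t\}$ and avoids $\{w:F(w)>t,\ w>v\}$.
- Some $R_x$ is contained in $\{w:F(w)\ge t,\ w\le v\}$.
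- Either $F(v)>t$ and some $R_x$ contains $v$, or every $R_x$ meets $\{w:F(w)<t\text{ or }w\ge v\}$.

The first two say that $t$ is correct and that both terms of the maximum in Eqn. (7) are at most $v$. The third says that one of them reaches $v$.

The statement $e_x=w$ is a test: $R_x$ contains $w$, $F(w)\ge t$, and $R_x$ has no better outcome with $F\ge t$. The statement $e_x\le v$ is also a test. Now $D\subseteq G$ means that $v\in G$ and that every $x$ satisfies $e_x\le v$ or $e_x\in G$. Likewise, $D$ meets $A$ when $v\in A$ or some $e_x>v$ lies in $A$. Both conditions are separable.

Finally, the orders of $b$ after different decisions $x_c$ are independent. The choice of $x_c$ is therefore an instance of Step 1, with objective $F_c$ and the sets $D$ in place of the sets $R_x$.

**Step 4.** *Return to the statements $E$.* Moving "for some $\sigma$" inside Eqn. (4) leaves statements about single sets $R_x$. These are statements $E$ at the next uncrowded level, with one exception. The player who varies $R_x$ may be the only active sponsor there, so that Def. 3 calls him outer. In that case $R_x$ is the set of all outcomes he can produce, and it does not depend on $\sigma$. It passes a test exactly when he can produce an outcome in each $A_l$ and none outside $G$. This is a Boolean combination of statements $E$. □

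*Proof of Theorem 1(i).* At level $k+1$, the reaction set contains only the vector of objective values. The threshold problem is a statement $E$ at level 1. Applying Prop. 2 at most $k$ times turns it into a fixed formula whose variables have polynomial length and whose atoms are decidable in polynomial time. The problem is thus in PH. In an explicit instance, the variables can be restricted to bits and to the decisions and values that occur in the tree. The formula is then evaluated in polynomial time. □

## 4. Models with a triple overlap

We describe decisions by bit strings, and feasibility and objective values by Boolean circuits. Each gate becomes a binary variable, fixed by linear inequalities and assigned to the level that chooses its last input. This produces a binary linear program of polynomial size. Levels that are not mentioned have one decision and zero objective, except that the leader always receives the objective of the first sponsor used.

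### 4.1. Checking all the choices of a sponsor

One play of the program reveals one entry of a rule. Nevertheless, two later sponsors can make the outcome depend on all its entries.

Let $J\subset\mathbb R$ be a set of *points*, and consider a family of *slots*, each offering some closed intervals. A point is *covered* if it lies in an offered interval. A *challenger* names, through his client, at most one *claim* $j\in J$. A *responder* then activates, through his client, at most one offered interval in each slot. Finally, a *selector* takes the claim, an activated interval, or a blank outcome. Their preferences are as follows:

- The challenger earns 1 if a claim is taken and 0 otherwise.
- The selector strictly prefers any claim to the blank. He strictly prefers $[\mu,\nu]$ to the claim $j$ if $\nu\ge j$, and strictly prefers the claim otherwise.
- The responder strictly prefers $[\mu,\nu]$ to the claim $j$ if $\mu\le j$, and strictly prefers the claim otherwise.

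**Proposition 3.** *After the challenger names $j$, the claim is the optimal outcome of the responder if and only if $j$ is not covered.*

*Proof.* If an offered interval contains $j$, the responder can activate it alone. The selector takes it, and the responder prefers it to the claim. Suppose instead that $j$ is not covered. By activating nothing, the responder obtains the claim. Any interval that the selector would take instead has $\nu\ge j$. It therefore has $\mu>j$ and is worse for the responder. □

**Proposition 4.** *Suppose that $m\ge3$ sponsors lie above a level $p$ and each has a client below $p$. Then the threshold problem is $\Sigma^{\mathrm{EXP}}_{m-2}$-hard for binary programs and $\Sigma^p_{m-2}$-hard for explicit instances.*

*Proof.* Take Eqn. (2) with $r=m-2$. Create a point for every clause $C$, and a point for every pair $(\ell,C)$ of a literal and a clause. Number the points $1,2,\dots$ so that the pairs with the same literal $\ell$ form an interval $I_\ell$. Each slot has an owner, who decides which of two intervals it offers:

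- A variable $z\in Z_i$ has a slot owned by the $i$-th sponsor, with options $I_z$ and $I_{\neg z}$.
- A pair $(\ell,C)$ has a slot owned by the $r$-th sponsor. One option is the point $(\ell,C)$. The other is the point $C$ if $\ell$ occurs in $C$, and $(\ell,C)$ again otherwise.

Call $\ell$ true if $I_\ell$ is chosen. To cover everything, the pair slots of false literals must offer their own points, while those of true literals are free. Thus the pair slots can complete a cover exactly when the assignment satisfies $\varphi$.

The last two of the $m$ sponsors are the challenger and the responder, and level $p$ is the selector. We use one client of each sponsor below $p$, with zero objective. Level $p$ chooses the blank, the claim branch, or a slot. In the claim branch, only the client of the challenger has a choice. In a slot, only the clients of the owner and of the responder have a choice. Their order is irrelevant, because only the interval offered upon activation matters. A missing claim or an inactive slot gives the blank.

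The objective values of the selector and the responder are $(2j,-2j)$ for the claim $j$, $(2\nu+1,\,1-2\mu)$ for the interval $[\mu,\nu]$, and $(0,0)$ for the blank. These values give the required preferences, however other ties are resolved. By Prop. 3, the final outcome is a claim exactly when some point is uncovered.

For $i\le r$, the $i$-th sponsor earns 1 when no claim is taken if $i\equiv r\pmod 2$, and when a claim is taken otherwise. He earns 0 in the opposite event. These sponsors announce their rules in order, so backward induction evaluates the quantifiers of Eqn. (2). The first earns 1 exactly when Eqn. (2) is true. All the data of a branch are computed from its name and the circuit for $\varphi$, and Fact 1 completes the proof. □

### 4.2. The boundary case

Prop. 4 with $p=c+1$ handles every triple overlap with $L(a)\ge c+2$. In the remaining case, sponsor $a$ controls only the priority order of the selector.

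**Proposition 5.** *If sponsors $a<b<c$ satisfy $L(a)=c+1$ and $L(b),L(c)\ge c+2$, the threshold problem is NEXP-hard for binary programs and NP-hard for explicit instances.*

*Proof.* Take Eqn. (2) with $r=1$. The decisions of level $c+1$ are called *elements*. They are $0$, $*$, and $\ell^+,\ell,\ell^-$ for every literal $\ell$. An order *violates* a pattern $(p,q,N)$ if $p\succeq q$ and $q\succ x$ for all $x\in N$. We use the patterns

$$(0,\,0,\,\{\ell^-:\ell\in C\}),\qquad(\ell,\,\ell,\,\{\ell^+\}),\qquad(\ell^-,\,\ell,\,\emptyset),\qquad(\ell^+,\,\neg\ell,\,\{0\}) \tag{8}$$

for all clauses $C$ and literals $\ell$.

An order that violates none of them has $\ell^+\succ\ell\succ\ell^-$, and every clause has a literal ahead of $0$. Two opposite literals cannot both be ahead of $0$, since $\ell\succ\neg\ell\succ0$ would violate the last pattern. Hence $\varphi$ is satisfiable. Conversely, given a satisfying assignment, put the triples $\ell^+\succ\ell\succ\ell^-$ of the true literals ahead of $0$ and the other triples behind it. This order violates no pattern.

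Number the patterns $(p_j,q_j,N_j)$, $j=1,\dots,P$, with the clause patterns first, and let $K=2P+1$. The outcomes are the tokens of Table 1.

| Token | Located at | Height $f_{c+1}$ | Worth $f_c$ |
|---|---|---|---|
| Claim $j$ | $p_j$ | $2j$ | $-2j$ |
| Blocker $j$ | each $x\in N_j$ | $2j$ | $1-2j$ |
| Filler $j$ | $*$ | $2j-1$ | $1-2j$ |
| Floor $j$ | $q_j$, if $p_j\ne q_j$ | $2j$ | $-K$ |
| Blank | every element | $0$ | $-K$ |

Table 1: Tokens in the proof of Prop. 5

Blanks, floors and claims with $p_j=q_j$ are *base* tokens. The others are *fixed*. After element $x$ is chosen, level $L(b)$ picks a base token at $x$. Level $L(c)$ either picks a fixed token at $x$ or defers to the base token. Both have zero objective, and their order is again irrelevant. We set $f_b=1$ at claims, $f_b=0$ elsewhere, and $f_a=1-f_b$.

At every element, each fixed token is higher than each base token. At $0$ this follows from the numbering. The elements $\ell$ carry no fixed token, and the other elements have only the blank as a base token. The number $t$ of Eqn. (3) is therefore the greatest height of a base token chosen by $b$. He can make it $0$ or any $2j$, and in the latter case only $q_j$ attains it.

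We apply Prop. 1 to sponsor $c$. If $t>2j$, he cannot obtain claim $j$. If $t<2j$, he can obtain filler $j$, which he prefers. If $t=2j$, all higher tokens and floor $j$ are worth less than claim $j$. The claim is then obtainable when $p_j\succeq q_j$, and a blocker $j$ is obtainable when some $x\in N_j$ is ahead of $q_j$. So $b$ can make claim $j$ the outcome exactly when the order violates pattern $j$. It follows that $a$ earns 1 exactly when $\varphi$ is satisfiable. □

Props. 4 and 5 prove Theorem 1(ii).

### 4.3. Exact complexity

**Proposition 6.** *In a model with exactly $m\ge3$ sponsors, one of them the leader, the threshold problem is in $\Sigma^{\mathrm{EXP}}_{m-2}$ for binary programs and in $\Sigma^p_{m-2}$ for explicit instances.*

*Proof.* The tree of a binary program can be listed in exponential time, so it suffices to treat explicit instances. There, rules have polynomial size. Let the sponsors be $1=i_1<\dots<i_m$, and complete the lists as in Section 3.1. Let $\Phi_r$ map a history of level $i_r$ and the rules of the earlier sponsors to the resulting outcome.

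Two sponsors cannot form a triple overlap, and Step 1 of Prop. 2 allows fixed priority orders. Thus $\Phi_{m-1}$ is computable in polynomial time, by testing each outcome.

Suppose that $\Phi_{r+1}$ is computable in polynomial time with a $\Sigma^p_d$ oracle. Backward induction through the intermediate levels then gives the outcome of any move of $i_r$ with the same resources. Whether some move yields a given outcome is in $\Sigma^p_{d+1}$, so $\Phi_r$ is computable with a $\Sigma^p_{d+1}$ oracle. Hence $\Phi_2$ needs only a $\Sigma^p_{m-3}$ oracle. Guessing the move of the leader gives the result. □

Props. 4 and 6 together give the following.

**Theorem 2.** *Fix a model with exactly $m\ge3$ sponsors, one of them the leader, in which some level lies below every sponsor and above the last client of every sponsor. The threshold problem is $\Sigma^{\mathrm{EXP}}_{m-2}$-complete for binary programs and $\Sigma^p_{m-2}$-complete for explicit instances.*

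**Corollary 1.** *For binary programs with at most five levels, the threshold problem is in PH under every resolution model. With six levels and $s(4)=1$, $s(5)=2$, $s(6)=3$, it is NEXP-complete.*

*Proof.* Three sponsors and their clients occupy at least six levels. The second statement follows from Props. 5 and 6. □

In a *closed-loop Stackelberg hierarchy*, players $1,\dots,n-1$ announce in turn functions $x_i=\gamma_i(x_{i+1},\dots,x_n)$, and player $n$ then chooses $x_n$. The constraints on $x_i$ may involve $x_{i+1},\dots,x_n$, and ties are resolved by local rules.

**Corollary 2.** *For closed-loop hierarchies with binary variables and linear data, the threshold problem is in PH if $n\le3$ and is $\Sigma^{\mathrm{EXP}}_{n-3}$-complete for each fixed $n\ge4$.*

*Proof.* Such a hierarchy is a model with $2n-1$ levels. Sponsor $i<n$ has no variables, and his client $2n-i$ chooses $x_i$ with zero objective. The instances of Prop. 4 have this form, so Theorems 1 and 2 apply. □

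## 5. Linear programs with continuous variables

We now let all variables range over $[0,1]$. Priority orders are well-orders. As usual, a move is infeasible if the levels below it have no optimal solution. In our instances, the optimal decisions of a client depend only on the history, so a rule is simply a function selecting one of them. We call it *finite* if it selects the zero vector at all but finitely many histories.

**Theorem 3.** *There is an eight-level model with three sponsors for which no algorithm distinguishes the linear programs with optimal value 1 from those with optimal value 0. This remains true if rules are restricted to any class that contains the finite ones, such as the Borel rules.*

*Proof.* A two-counter machine starts in state $q_0$ with both counters at zero. Each nonfinal state $q$ has one of two instructions. The first increments counter $r$ and goes to $q'$. The second goes to $q'$ if counter $r$ is zero, and otherwise decrements it and goes to $q''$. These machines simulate Turing machines [13], so no algorithm separates those that accept from those that reject.

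**Step 1.** *A system of clauses on $[0,1]$.* Following the prime-power encoding of [13], put $p_1=2$ and $p_2=3$, and represent counter values $(n_1,n_2)$ by the *code* $2^{-n_1}3^{-n_2}$. We use predicates $Q_q,W,N,Z_1,Z_2$ on $[0,1]$. The *seed* clauses require $Q_{q_0}(1)$, $N(1)$, $Z_1(1)$ and $Z_2(1)$. For all $u\in[0,1]$, all states $q$ and $r=1,2$, we require

$$\begin{aligned}
&Q_q(u)\to W(u), &&W(u/p_r)\to W(u),\\
&N(u)\wedge W(u/p_r)\to N(u/p_r),\qquad &&Z_r(u)\wedge W(u/p_{3-r})\to Z_r(u/p_{3-r}).
\end{aligned} \tag{9}$$

An increment contributes the clause $Q_q(u)\to Q_{q'}(u/p_r)$. The other instruction contributes

$$Q_q(u)\wedge Z_r(u)\to Q_{q'}(u),\qquad Q_q(u/p_r)\wedge N(u)\to Q_{q''}(u). \tag{10}$$

Finally, we require $\neg Q_{\rm reject}(u)$.

Suppose that the machine accepts. Let $Q_q$ hold at the codes visited in state $q$. Let $W$ hold at the numbers in $[0,1]$ obtained by multiplying a visited code by nonnegative powers of 2 and 3. Let $N$ hold at the codes in $W$, and $Z_r$ at those among them whose counter $r$ is zero. These finite sets satisfy every clause.

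Conversely, in any solution, $Q_q(u)$ at a code $u$ forces $W$, and then $N$, at all codes with componentwise smaller or equal counters. It also forces $Z_r(u)$ if counter $r$ is zero. By induction, every configuration of the run is forced. Hence there is no solution if the machine rejects.

**Step 2.** *The linear program.* Number the clause schemes $C=1,2,\dots$. Let $U_C=\{1\}$ for seeds and $U_C=[0,1]$ otherwise. Each occurrence $o$ of a literal has the form $Y_o(\lambda_ou)$ or $\neg Y_o(\lambda_ou)$ in a scheme $C_o$, with $\lambda_o\in\{1,\frac12,\frac13\}$.

Levels 1, 2 and 3 have no variables and sponsor levels 5, 6 and 7, respectively. Table 2 gives the other levels, where $Y$ ranges over the predicates.

| Level | Variables in $[0,1]$ | Constraints |
|---|---|---|
| 4 | $\theta_0,\theta_Y,u$ | $\theta_0+\sum_Y\theta_Y=1$; $\ u\le1-\theta_0$ |
| 5 | $z$ | $z\le1-\theta_0$ |
| 6 | $\kappa_C,\kappa'_C$ | $\sum_C\kappa_C\le\theta_0$; $\ \kappa'_C\le\kappa_C$, with equality for seeds |
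| 7 | $y_o,y'_o$ | $\sum_{o:Y_o=Y}y_o\le\theta_Y$; $\ y_o\le z$ for positive $o$; $\ y_o\le1-z$ for negative $o$; $\ (1-\lambda_o)y_o\le1-u$; $\ u+y_o-1\le y'_o\le\min(u,y_o)$ |
| 8 | $e_\xi$ for $\xi\in\{z,\kappa_C,y_o\}$ | $e_\xi\le\min(\xi,1-\xi)$ |

Table 2: Variables and constraints in the proof of Theorem 3

Level 8 maximizes $\sum_\xi e_\xi$. Each client minimizes the sum of the $e_\xi$ that correspond to his own variables. The other objectives are

$$f_4=\sum_C(2C\kappa_C+\kappa'_C)+\sum_o\Big(2C_oy_o+\frac{y'_o}{\lambda_o}\Big),\qquad f_3=-f_4,\qquad f_2=\sum_C\kappa_C,\qquad f_1=1-f_2. \tag{11}$$

The lists of levels 3 and 4 begin with $+f_1$.

**Step 3.** *Its value.* Level 8 sets $e_\xi=\min(\xi,1-\xi)$, a device from [2, 10]. Zero is always feasible for a client. His optimal decisions are therefore the feasible ones in which his variables $\xi$ are binary. In particular, $y'_o=y_ou$. There are three kinds of decisions for level 4:

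- If no coordinate of $\theta$ equals 1, the outcome is a blank with $f_4=0$.
- If $\theta_0=1$, the history is unique. Level 6 chooses the blank or a claim $f_4=j$ in $J=\{2C+u:u\in U_C\}$.
- If $\theta_Y=1$, we regard $(Y,u)$ as a slot and the value of $z$ prescribed by the leader as the truth value of $Y(u)$. Level 7 may activate the point $2C_o+u/\lambda_o$ for one occurrence $o$ of $Y$ that is made true and has $u\le\lambda_o$.

Thus $2C+u\in J$ is covered exactly when scheme $C$ holds at $u$. Levels 2, 3 and 4 have the preferences of Prop. 3, with single points as intervals.

Level 3 always attains his optimum with a finite rule. He activates the point $j$ if a covered claim $j$ was named, and nothing otherwise. Level 2 can name any claim with a finite rule. Consequently, the leader earns 1 if her rule satisfies all clauses, and 0 otherwise. By Step 1, a finite rule earns 1 if the machine accepts, and every rule earns 0 if it rejects. □

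## 6. Capacity planning with two competitors

In the model of [5], firms pay to open plants and to expand them in discrete increments over several periods. The market then solves a transportation problem, meeting all demands at minimum cost within the available capacities. An expensive outside supplier guarantees feasibility. Each firm earns a margin per unit sold, which depends on the plant and the period.

We divide the plants of the competition between two firms. The leader announces her plan, together with a rule that selects an optimal market assignment for every pair of competing plans. The competitors then choose their plans simultaneously. She *secures* a value if their game has a pure Nash equilibrium and every such equilibrium gives her at least that value.

If the market used a lexicographic rule instead, payoffs would be computable in polynomial time and the problem would be in $\Sigma^p_3$.

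**Theorem 4.** *With two simultaneous competitors and strategic resolution of the market, deciding whether the leader can secure a given value is NEXP-complete. Hardness holds with six periods.*

The proof uses the following construction, which is given in Appendix A.

**Proposition 7.** *Let two circuits recognize nonempty sets of rows and columns, each row and column being a pair of binary keys. One can build in polynomial time a six-period instance in which the competitors choose a row and a column, all their other plans being strictly dominated. Any investment leaves the leader with a negative payoff. Without one, and up to constants for the competitors, payoffs are the sum of two terms:*

- *If the first keys agree, the leader earns 1, and her rule divides 2 between the competitors in any nonnegative shares.*
- *If the second keys agree, each competitor earns 1.*

*Proof of Theorem 4.* For membership, guess the plan of the leader and one equilibrium. For each pair of plans, guess either that she reaches the target there or a particular strictly profitable deviation. These are linear conditions, some strict, on assignments in the optimal faces of the market. The system has exponential size and can be solved in exponential time.

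For hardness, take Eqn. (2) with $r=1$. Let $C$ range over clauses and $z$ over variables, and let $d_1,d_2,d_3$ be new symbols. Apply Prop. 7 with

$$\begin{aligned}
\text{rows:}&\quad(C,d_1),\quad(z,\ell)\text{ for }\ell\in\{z,\neg z\},\quad(d_1,d_2),\quad(d_3,d_3);\\
\text{columns:}&\quad(C,\ell)\text{ for }\ell\in C,\quad(z,d_2),\quad(d_2,d_1),\quad(d_3,d_3).
\end{aligned} \tag{12}$$

Both keys agree only when both firms choose $(d_3,d_3)$, and this cell is always an equilibrium. A cell with no agreement is never an equilibrium, since every column shares its second key with some row. Call a cell *shared* if only the first keys agree, and *bad* if only the second keys agree. The leader secures 1 exactly when no bad cell is an equilibrium.

Call a row *protected* if one of its shared cells pays the column player more than 1, and define protected columns symmetrically. A bad cell fails to be an equilibrium exactly when its row or its column is protected. Each shared cell can protect its row or its column, but not both.

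Suppose that no bad cell is an equilibrium. The row $(d_1,d_2)$ and the column $(d_2,d_1)$ have no shared cell. All columns $(z,d_2)$ and all rows $(C,d_1)$ must therefore be protected. Call $\ell$ true if the row $(z,\ell)$ is protected. The only shared cell of this row lies in column $(z,d_2)$, so $z$ and $\neg z$ are not both true.

The row $(C,d_1)$ is protected by the only shared cell of some column $(C,\ell)$. That column is then unprotected, and its bad cell forces $\ell$ to be true. Hence $\varphi$ is satisfiable.

Conversely, take a satisfying assignment. Every shared cell involves one literal. Let the cell protect its row if that literal is true, and its column otherwise. Then every bad cell has a protected row or column. □

## 7. Conclusions and future work

The resolution of degeneracy can determine the complexity of a multilevel program. Within the models of Def. 1, binary programs stay in the polynomial hierarchy when Eqn. (1) has no solution and are NEXP-hard when it has one. The three conventions of [5] belong to the first class, as does every model with at most five levels. Three sponsors suffice to make bounded linear programs undecidable. With simultaneous competitors and pessimistic selection of pure equilibria, one sponsor makes capacity planning NEXP-complete.

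These are worst-case results, and the lower bounds of Section 4 use objective values of exponential magnitude. We have not determined the exact level of PH for each model without a triple overlap, nor whether continuous programs with two sponsors are decidable. Randomized rules, and sponsors who are themselves clients, are outside our classification. On the practical side, Eqns. (5)-(7) suggest column-and-constraint generation methods that work with thresholds instead of complete rules.

## Appendix A. Proof of Prop. 7

All plants are initially open and have no maintenance cost. They share one base selling price, and production costs set the margins. The market therefore minimizes transportation cost. This cost is 3 per unit from the outside supplier. It is 4 on every route not mentioned below, so those routes are never used.

Period 0 has no demand and is the period of investment. Every investment not mentioned below costs more than all possible revenues. The leader owns a *buffer* plant of capacity $n-1$ and zero margin, where $n$ is the length of the keys. Each of the three firms owns a *sales* plant of capacity 1.

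**Step 1.** *Period 1 enforces valid plans.* For each competitor, write his circuit as $q$ clauses over the key bits and the gate values. Their satisfying assignments correspond one-to-one to his rows or columns. Give him one plant per literal, with zero initial capacity. In period 0, it can be expanded at cost $4(q+1)$ to a capacity exceeding all demands.

In period 1 these plants have margin 4. Each clause is a customer with demand 1, served at zero cost by the plants of its literals. Each variable is a customer with demand $2(q+1)$, served at zero cost by its two plants.

Net of investment, a variable contributes $4(q+1)$ if exactly one of its plants is expanded, and 0 otherwise. The clauses contribute at most $4q$. The total is thus maximal exactly for the plans that encode a satisfying assignment, and every other plan earns at least 4 less. The remaining periods pay a competitor between 0 and 3, so those other plans are strictly dominated.

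**Step 2.** *One period compares two keys.* Give the literal plants zero margin. For each position $i\le n$ and bit $\beta$, create a customer with demand 1. He is served at cost 0 by the plant of either competitor stating that position $i$ of the key equals $\beta$. He is served at cost 1 by the buffer and at cost 2 by designated sales plants.

A position where the keys differ leaves no customer without a zero-cost supplier, and a position where they agree leaves exactly one. The buffer absorbs up to $n-1$ of these units. The designated plants therefore sell one unit in total if the keys agree, and nothing otherwise. Every division of that unit among them is optimal.

**Step 3.** *Periods 2 to 5 produce the payoffs.* Period 2 compares the first keys and designates the sales plants of both competitors, with margin 2. Period 3 compares the first keys and designates the sales plant of the leader, with margin 1. Periods 4 and 5 compare the second keys and designate the sales plant of one competitor each, with margin 1. For valid plans, the only market tie that affects a payoff is the division in period 2. □
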